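# Tverberg's Theorem for Weighted Analytic Centers in Eight or More Variables Holds Exactly for Prime Powers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider $q$ linear matrix inequalities (LMIs) in $n$ variables with a nonempty bounded feasible region. An *$r$-fold center* is a point that minimizes, over the closure of this region, a positively weighted barrier of each of $r$ disjoint subsystems. For equal balls that contain one another's centers, Tverberg's theorem gives such a point when $q=(r-1)(n+1)+1$. We show that, for $n\ge 8$, this number of constraints suffices for all systems if and only if $r$ is a prime power. For every other $r$ and every $n\ge8$ we construct $(r-1)(n+1)+\lfloor (n+1)/9\rfloor$ diagonal LMIs with no $r$-fold center.

These systems give counterexamples to the topological Tverberg conjecture that are real analytic, have convex fibers, and live in a dimension independent of $r$. In a larger dimension, depending on $r$, the constraints can be taken to be ellipsoids arbitrarily close to the unit ball.

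*Key words and phrases:* Linear matrix inequalities, Weighted analytic center, Frame, Repelling limit, Tverberg's theorem.

*Mathematics Subject Classification.* 90C22, 52A35, 55S91.

## 1. INTRODUCTION

Pressman and Jibrin [15] defined weighted analytic centers for linear matrix inequalities. Jibrin and Swift [10] studied the region $\mathcal W$ of all such centers through its *frame*, the set of feasible points where at most $n$ boundary forces balance. For five disks, the frame in Figure 5.1 of [10] is a pentagon with its diagonals. Each crossing of two diagonals is a weighted analytic center for two disjoint pairs of constraints. We ask how many constraints force a coincidence of this kind.

Consider the system

$$A^{(j)}(x):=A_0^{(j)}+\sum_{i=1}^n x_iA_i^{(j)}\succ0,\qquad j=1,\dots,q, \tag{1.1}$$

with real symmetric matrices and feasible region $\mathcal R$. As in [10], we make one standing assumption.

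**Assumption 1.** $\mathcal R$ is bounded and not empty.

The barrier $\phi^{(j)}=-\log\det A^{(j)}$ is a continuous map from $\overline{\mathcal R}$ to $(-\infty,\infty]$. Let $\overline\Delta$ be the closed simplex of vectors $\omega\ge0$ in $\mathbb R^q$ with sum $1$, and put

$$\phi_\omega=\sum_{j\in\operatorname{supp}\omega}\omega_j\phi^{(j)}.$$

For $\omega>0$ its unique minimizer is the weighted analytic center $x_{ac}(\omega)$. For a nonempty set $J$ of constraints, let $\mathcal W_J$ consist of the minimizers over $\overline{\mathcal R}$ of all the $\phi_\omega$ with $\operatorname{supp}\omega=J$. For $r\ge2$, an *$r$-fold center* is a point of

$$\mathcal W_{J_1}\cap\dots\cap\mathcal W_{J_r},\qquad J_1,\dots,J_r\text{ nonempty and pairwise disjoint}.$$

For disks as in that figure, the sets $\mathcal W_J$ are relative interiors of convex hulls. Tverberg's theorem [17] then gives an $r$-fold center as soon as $q\ge(r-1)(n+1)+1$. Does the same bound hold for all LMIs?

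For prime powers $r$ it does, as a quick consequence of the topological Tverberg theorem ([3], [14], [18]). For other $r$ that theorem is false. The first counterexamples ([8], [5]) combined Özaydin's work [14], the generalized Whitney trick of Mabillard and Wagner [13], and the constraint method ([9], [4]). The lowest dimension that we have found in the literature is $n=2r+1$, due to Avvakumov, Mabillard, Skopenkov and Wagner [2]. These results concern arbitrary continuous maps of a simplex. They do not decide our question, because $x_{ac}$ is analytic, has convex fibers, and is defined by convex minimization. For the related problem about distances to hyperplanes, positive results are given by Karasev [11] for prime powers and by Schnider and Soberón [16] for all $r$.

Our main result, Theorem 5.6, is that the bound fails **for every $r$ that is not a prime power and every $n\ge8$**. For example, there are 46 LMIs in eight variables with no 6-fold center. We can even use $\lfloor(n+1)/9\rfloor$ constraints beyond $(r-1)(n+1)$. For continuous maps, the corresponding excess obtained by Avvakumov, Karasev and Skopenkov [1] is less than $n/(r+1)$, so ours is larger when $r\ge10$. Theorem 6.1 shows that, for the same $r$ and a suitable $n$, an arbitrarily small deformation of balls into ellipsoids can remove every $r$-fold center. Dimensions $n\le7$ are not settled here.

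The construction uses no Whitney trick. It borrows Özaydin's transfer argument [14], the join construction of [5], and the pigeonhole use of an extra coordinate from [12], [9] and [4]. The new ingredients are the realization of *triangular systems* by LMIs (Section 3), a way to identify enough weight vectors from only six coordinates (Section 4), and a test for coincidences that needs only two more (Section 5).

## 2. BACKGROUND

The boundary force of constraint $j$ is $\mathbf F^{(j)}=-\nabla\phi^{(j)}$. By convexity, a point $x\in\mathcal R$ lies in $\mathcal W_J$ exactly when the forces $\mathbf F^{(j)}(x)$, $j\in J$, are positively linearly dependent. If $q<r(n+1)$, one of any $r$ disjoint sets has at most $n$ elements, so every feasible $r$-fold center is a frame point.

**Lemma 2.1.** *Suppose that $\omega^i>0$, $\omega^i\to\omega\in\overline\Delta$ and $x_{ac}(\omega^i)\to x$. Then $x$ minimizes $\phi_\omega$ over $\overline{\mathcal R}$.*

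*Proof.* After adding constants we may assume that all $\phi^{(j)}\ge0$ on $\overline{\mathcal R}$. For $z\in\mathcal R$,

$$\phi_\omega(x)\le\liminf\phi_{\omega^i}(x_{ac}(\omega^i))\le\lim\phi_{\omega^i}(z)=\phi_\omega(z).$$

Continuity extends this to $z\in\overline{\mathcal R}$. □

In particular, $\mathcal W_J$ contains every repelling limit, in the sense of [10], associated with $J$.

Call a map $f:\overline\Delta\to\mathbb R^n$ *$r$-free* if no $r$ vectors with pairwise disjoint supports have the same image. Such $r$-tuples form a compact set. Hence *every map uniformly close enough to a continuous $r$-free map is $r$-free*.

**Theorem 2.2** ([3], [14], [18]). *If $r$ is a prime power and $q\ge(r-1)(n+1)+1$, then no continuous map $\overline\Delta\to\mathbb R^n$ is $r$-free.*

**Corollary 2.3.** *For such $r$ and $q$, every system (1.1) has an $r$-fold center.*

*Proof.* The map $x_{ac}$ is continuous on positive weights [15]. Apply Theorem 2.2 to $\omega\mapsto x_{ac}(\omega+\mathbf 1/i)$. Let $i\to\infty$ along a subsequence on which the $r$ weight vectors and their common image converge, and use Lemma 2.1. □

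We use equivariant obstruction theory in the following standard form (see [7, Section II.3]).

**Theorem 2.4.** *Let a finite group $G$ act freely and simplicially on a finite complex $X$ of dimension 3. Let $X_0$ be an invariant subcomplex, $Q$ a simply connected $G$-space, and $g:X_0\to Q$ an equivariant map. There is a class*

$$o(g)\in H^3_c\big((X\setminus X_0)/G;\Pi\big),$$

*with local coefficients $\Pi$ given by $\pi_2(Q)$, which vanishes exactly when $g$ extends equivariantly to $X$. It is natural under shrinking $X_0$ and under restriction to a subgroup.*

Restriction to a subgroup followed by the transfer is multiplication by the index. So if $g$ has an extension that is equivariant for a subgroup $G'$, then $[G:G']\,o(g)=0$.

We also need the classical fact that

$$\gcd\Big\{\tbinom rj:1\le j\le r/2\Big\}=1\quad\text{if $r$ is not a prime power.} \tag{2.1}$$

Indeed, a prime $p$ does not divide $\binom rj$ when $j$ is the largest power of $p$ dividing $r$.

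## 3. EXAMPLES AND TRIANGULAR SYSTEMS

**Example 3.1.** For $H_j\succ0$, the constraint

$$\begin{bmatrix}H_j^{-1}&x-a_j\\(x-a_j)^T&1\end{bmatrix}\succ0 \tag{3.1}$$

defines the ellipsoid $(x-a_j)^TH_j(x-a_j)<1$. Its force is a positive multiple of $H_j(a_j-x)$. Suppose that all $H_j=I$ and that each ball contains all the centers. Then $\mathcal W_J$ is the relative interior of $\operatorname{conv}\{a_j:j\in J\}$. By [17], there is an $r$-fold center whenever $q\ge(r-1)(n+1)+1$, for every $r$. One constraint fewer is not enough: take $r-1$ centers at each vertex of a small simplex.

We now let the centers depend on $x$. A *triangular system* is a list of continuous maps $p_1,\dots,p_q:\mathbb R^n\to\mathbb R^n$ such that the $i$th component $p_{ji}$ of $p_j$ depends only on $x_1,\dots,x_{i-1}$. For $\omega\in\overline\Delta$, the equation

$$x=\sum_j\omega_jp_j(x) \tag{3.2}$$

can be solved one coordinate at a time. Its unique solution $f(\omega)$ is continuous in $\omega$. We call the system $r$-free if $f$ is $r$-free.

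The image of $f$ is compact. Truncating the $p_{ji}$ at a large value therefore leaves $f$ unchanged, and we may assume that $|p_{ji}|\le\rho-1$ everywhere. Put $\Omega=[-\rho,\rho]^n$. By compactness and uniqueness, for each $\varepsilon>0$ there is $\eta\in(0,1)$ such that

$$x\in\Omega,\quad\Big\|x-\sum_j\omega_jp_j(x)\Big\|_\infty\le\eta\quad\Longrightarrow\quad\|x-f(\omega)\|\le\varepsilon. \tag{3.3}$$

**Theorem 3.1.** *Given a triangular system and $\varepsilon>0$, there are $q$ diagonal LMIs, each with a bounded feasible region, with the following property. For every $\omega\in\overline\Delta$, the function $\phi_\omega$ has a unique minimizer over $\overline{\mathcal R}$. This minimizer lies in $\mathcal R$ and within $\varepsilon$ of $f(\omega)$.*

*Proof.* Choose $\eta$ as in (3.3). The functions $1/\ell$, with $\ell$ affine and positive on a given cube, span a dense subspace of the continuous functions on that cube. Indeed, a signed measure that annihilates $1/(1-u\cdot z)$ for all small $u$ has vanishing moments, and so is zero.

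Fix $j$ and $i$. Approximate $p_{ji}$ on $\Omega$, within $\eta/3$, by a finite sum $\sum_\nu\beta_\nu/\ell_\nu(x_1,\dots,x_{i-1})$ of such functions. Put

$$\psi_{ji}=-\log(T-x_i)-\log(T+x_i)-\sum_\nu\log\big(\ell_\nu+2T^{-2}\beta_\nu x_i\big).$$

For large $T$, all the affine functions in this formula are positive on $\Omega$. Moreover,

$$\frac{T^2}{2}\,\partial_i\psi_{ji}\longrightarrow x_i-\sum_\nu\frac{\beta_\nu}{\ell_\nu}$$

uniformly on $\Omega$ as $T\to\infty$. Fix one $T$ that makes the error less than $\eta/3$ for all $j$ and $i$.

Let $K$ be a positive integer. Let $A^{(j)}$ be the diagonal matrix whose entries are the affine functions in $\psi_{j1},\dots,\psi_{jn}$, those of $\psi_{ji}$ being repeated $K^{n-i}$ times. This constraint is bounded, it holds on $\Omega$, and its barrier

$$\phi^{(j)}=\sum_iK^{n-i}\psi_{ji}$$

is strictly convex. Since $\psi_{ji'}$ does not involve $x_i$ for $i'<i$, a large $K$ gives

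$$\Big|\frac{T^2}{2K^{n-i}}\,\partial_i\phi^{(j)}(x)-\big(x_i-p_{ji}(x)\big)\Big|<\eta\qquad(x\in\Omega). \tag{3.4}$$

Thus $\partial_i\phi_\omega$ is positive on the facet $x_i=\rho$ and negative on the facet $x_i=-\rho$. The minimizer of $\phi_\omega$ over $\Omega$ is therefore an interior critical point. By strict convexity it is the unique minimizer over the whole domain of $\phi_\omega$, and hence over $\overline{\mathcal R}$. Now (3.4) and (3.3) place it within $\varepsilon$ of $f(\omega)$. □

It remains to build $r$-free triangular systems. The next example shows how a coordinate can compute a maximum.

**Example 3.2.** Suppose that $r$ disjoint groups would put a coordinate at the values $g_1,\dots,g_r$. Supply $r-1$ extra constraints, each of which can only increase this coordinate. At least one group receives none of them. So if all groups are to reach a common value, that value is $\max_kg_k$. Later coordinates are allowed to depend on it.

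## 4. SPLITTINGS AND THEIR READINGS

In this section $r\ge6$, $V=\{1,\dots,r+3\}$ and $\delta=10^{-r-4}$.

A *splitting* is a tuple $\alpha=(\alpha^1,\dots,\alpha^r)$ of probability vectors in $\mathbb R^V$ with pairwise disjoint supports. The supports are its *blocks*, and $w_v=\sum_k\alpha^k_v$ is the *weight* of $v\in V$. Let $X$ be the compact space of splittings. The symmetric group $\mathfrak S_r$ acts freely on $X$, and we put $Y=X/\mathfrak S_r$.

Fixing the blocks determines an open cell of $Y$, which is a product of open simplices. Its dimension is $3$ minus the number of unused elements of $V$. We call $(w_1,w_2)$ the *address* of a splitting, and put

$$U=\{\alpha\in Y:w_1<\delta,\ w_2<\delta\}.$$

Each cell meets $U$ in a convex set, possibly empty.

A *reading* is a map $y:Y\to\mathbb R^6$ defined recursively by

$$y_i(\alpha)=\max_k\ \xi_i\big(y_1(\alpha),\dots,y_{i-1}(\alpha)\big)\cdot\alpha^k, \tag{4.1}$$

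where the $\xi_i:\mathbb R^{i-1}\to\mathbb R^V$ are bounded and continuous. We shall construct a reading that identifies splittings on a thin, but sufficiently well connected, open part of $U$.

Fix $l\ge3$ and call $1,2,l$ the *guests*. Suppose that $w_1,w_2<\delta$ and $w_l<3/5$. The guests then have total weight less than $2/3$, so every block contains a non-guest. There are only $r$ non-guests, so every block contains exactly one. We call it the *host*; its weight exceeds $1/3$. Such a point of $Y$ is determined by the weights of the guests and the hosts of those guests that are used.

A *type* is a quadruple $\lambda=(l,s,i,j)$, where $l\ge3$, $s$ is a guest, and $i,j$ are non-guests, possibly equal. Let $a<b$ be the two guests other than $s$. Define the open set $O_\lambda\subseteq U$ by the conditions

$$w_1,w_2,w_s<\delta,\qquad w_l<3/5,\qquad w_a,w_b>0,\qquad a\text{ has host }i,\qquad b\text{ has host }j.$$

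**Lemma 4.1.** *For each type $\lambda$ there is a bounded continuous map $\xi_\lambda:\mathbb R^3\to\mathbb R^V$ such that every $\alpha\in O_\lambda$ is determined, among all points of $Y$, by the four numbers*

$$w_1,\quad w_2,\quad w_l,\quad\max_k\ \xi_\lambda(w_1,w_2,w_l)\cdot\alpha^k.$$

*Proof.* For a non-guest $v$ put $m_v=1-w_a[v=i]-w_b[v=j]$, where a bracket is $1$ if its condition holds and $0$ otherwise. Let $C=10^{r+3}$ and define

$$\zeta=4\Big(\frac{e_a}{w_a}-\frac{e_i}{m_i}\Big)+\Big(\frac{e_b}{w_b}-\frac{e_j}{m_j}\Big),\qquad\zeta'=\zeta+Ce_s+w_s\sum_{v\text{ non-guest}}10^ve_v.$$

The vector $w_aw_b\zeta'$ is a continuous function of the nonnegative guest weights with sum at most $2/3$. Let $\xi_\lambda$ be a bounded continuous extension of it.

Consider any splitting with the same guest weights as $\alpha$. Let $\mu$ be the maximum of $\zeta'$ on its $r$ vectors. Since $w_aw_b>0$, the four numbers determine $\mu$. Note that $\zeta'\ge\zeta$ and $m_v>1/3$.

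If the host of $a$ is not $i$, then $\zeta$ is at least $4-3=1$ on the vector containing $a$. Suppose that the host of $a$ is $i$, but the host $v$ of $b$ is not $j$. On the vector containing $b$, the value of $\zeta$ is

$$1+4[v=i]\,(1-w_v/m_i).$$

If $v=i$, then $i\ne j$ and $w_v\le1-w_a=m_i$. So this value is also at least $1$. Hence a wrong host gives $\mu\ge1$.

Now suppose that both hosts are right. Then $\zeta$ vanishes on every vector not containing $s$, and $\zeta'$ is at most $Cw_s$ there. If $w_s=0$, then $\mu=0$ and the splitting is $\alpha$. Otherwise let $v$ be the host of $s$. On the vector containing $s$, the value of $\zeta$ lies in $[0,15w_s]$. Therefore

$$\mu/w_s-C\in\big[10^v/3,\ 10^v+15\big].$$

These intervals are disjoint for different $v$, and $\mu\le3C\delta<1$. So $\mu$ confirms the hosts of $a$ and $b$ and determines the host of $s$. □

The number of types grows with $r$. However, the address can tell us which type to try, and we never need to try more than two at once.

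**Lemma 4.2.** *Let $Z$ be a finite set of points in 3-cells of $Y$. Suppose that each $z\in Z$ is assigned a type $\lambda$ with $z\in O_\lambda$, and that points with the same address are assigned the same type. Then there are a reading $y$ and an open semialgebraic set $N$, with $Z\subseteq N\subseteq U$, such that:*

(a) *every fiber of $y$ that meets $N$ is a single point;*

(b) *$N$ meets every 2-cell that meets $U$;*

(c) *$N\cap C$ is nonempty and connected for every 3-cell $C$ that meets $U$.*

*Proof.* For each type choose a segment from $(t,0)$ to $(0,\delta-t)$, with distinct values $t\in(0,\delta)$, avoiding the addresses of $Z$. Any two of these segments cross in the open square $(0,\delta)^2$, and no three are concurrent. Join each address of $Z$ to the segment of its type by a further segment in general position. We obtain compact connected polygonal sets $\Gamma_\lambda$. Any two of them meet in a nonempty finite set, and no point lies in three.

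Put small disjoint open disks around the intersection points. At each such point, label the two types that meet there $1$ and $2$. For $t=1,2$, obtain $K_\lambda^t$ from $\Gamma_\lambda$ by deleting the disks at which $\lambda$ does not have label $t$. Then $K^1_\lambda\cup K^2_\lambda=\Gamma_\lambda$, and for fixed $t$ the compact sets $K^t_\lambda$ are pairwise disjoint. Choose $\varepsilon>0$ so that, for fixed $t$, the functions

$$\chi^t_\lambda(x_1,x_2)=\max\big\{0,\ \varepsilon-\operatorname{dist}\big((x_1,x_2),K^t_\lambda\big)\big\}$$

have disjoint supports. Define the reading by $\xi_1=e_1$, $\xi_2=e_2$ and

$$\xi_{2t+1}=\sum_\lambda\chi^t_\lambda\,e_{l(\lambda)},\qquad\xi_{2t+2}=\sum_\lambda\chi_\lambda^t\,\xi_\lambda\big(x_1,x_2,x_{2t+1}/\chi_\lambda^t\big)\qquad(t=1,2).$$

A term is taken to be zero where $\chi^t_\lambda=0$. These maps are continuous because each $\xi_\lambda$ is bounded.

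Let $N_\lambda$ consist of the points of $O_\lambda$ whose address is at distance less than $\varepsilon$ from $\Gamma_\lambda$, and put $N=\bigcup_\lambda N_\lambda$. Then $Z\subseteq N\subseteq U$.

(a) The first two coordinates of $y$ are the address. At the address of a point of $N_\lambda$ we have $\chi^t_\lambda>0$ for some $t$. The coordinates $y_{2t+1}$ and $y_{2t+2}$ then give the other two numbers in Lemma 4.1.

(b) Let $F$ be a 2-cell meeting $U$, and let $s$ be its unused element. Every block contains an element $\ge3$. If $s\ge3$, take $l=s$. Then $F\cap U$ lies in one $O_\lambda$, and its addresses fill the open square. If $s\in\{1,2\}$, some block contains two elements $l,l'\ge3$. The part of $F\cap U$ where $w_l<3/5$ lies in one $O_\lambda$, and its addresses fill the open side $w_s=0$ of the square. In both cases these addresses include a point of $\Gamma_\lambda$.

(c) Exactly one block of $C$ contains two elements $l,l'\ge3$. If $O_\lambda$ meets $C$, then $l(\lambda)\in\{l,l'\}$. In the coordinates $(w_1,w_2,w_{l(\lambda)})$ we then have

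$$N_\lambda\cap C=R_\lambda\times(0,b_\lambda).$$

Here $R_\lambda$ is the part of the open square at distance less than $\varepsilon$ from $\Gamma_\lambda$, and $b_\lambda$ is $\delta$ or $3/5$. Each $R_\lambda$ is connected, and any two of them meet. So the pieces with the same $l(\lambda)$ meet pairwise. For each of $l$ and $l'$ there is a piece with $s=1$ and $b_\lambda=3/5$. These two pieces meet at a point with $w_l=w_{l'}$. Hence $N\cap C$ is connected. □

## 5. SYSTEMS WITHOUT AN $r$-FOLD CENTER

From now on $r$ is not a prime power, so $r\ge6$. Put $M=2r-5$. Let $B\subset\mathbb R^r$ be the set of vectors

$$\sigma\mathbf 1+\tau u,\qquad\sigma\in\mathbb R,\quad\tau\ge0,\quad u\in[1,M]^r, \tag{5.1}$$

where some five coordinates of $u$ are distinct integers. When $\tau>0$, we call five such coordinates *tight*. Any two tight coordinates of the vector (5.1) differ by at least $\tau$, while any two coordinates differ by less than $M\tau$.

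The set $B$ is a finite union of polyhedral cones of dimension at most $r-3$. Hence $Q=\mathbb R^r\setminus B$ is simply connected. It is invariant under permutations and positive scaling. It contains every vector with exactly two distinct entries.

Choose algebraically independent numbers $h_v$, $v\in V$, with

$$0<h_v<1\quad(v\ge4),\qquad h_3>\frac{M+1}\delta,\qquad h_1,h_2>\frac{(M+1)h_3}\delta.$$

Define the equivariant map $g^0:X\to\mathbb R^r$ by $g^0_k(\alpha)=h\cdot\alpha^k$. Let $Z\subset Y$ be the set of orbits on which $g^0\in B$.

**Lemma 5.1.** *The set $Z$ satisfies the hypotheses of Lemma 4.2.*

*Proof.* At least three blocks of any splitting are singletons, so $g^0(\alpha)$ is never a constant vector. Suppose that $g^0(\alpha)\in B$. Three tight singleton blocks would give a rational linear relation among the $h_v$. So at least three tight blocks have two or more elements. Since $|V|=r+3$, there are exactly three, each has two elements, and $\alpha$ lies in a 3-cell. The remaining two tight blocks are singletons, say $\{a\}$ and $\{b\}$.

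The cell, the tight blocks and their integer labels determine $\sigma$ and $\tau$, and then all the weights. Thus $Z$ is finite.

At least two tight blocks avoid $\{1,2,3\}$, and their values lie in $(0,1)$. Hence $\tau<1$ and all $g^0_k<M+1$. It follows that $w_s<\delta$ for $s=1,2,3$. The two-element blocks are therefore $\{s,v_s\}$ with $v_s\ge4$, and $\alpha\in O_\lambda$ for $\lambda=(3,3,v_1,v_2)$. We assign this type to $\alpha$.

For $s=1,2$ there is a rational number $\kappa$ such that

$$w_s=\frac{h_a+\kappa(h_b-h_a)-h_{v_s}}{h_s-h_{v_s}}\ne0.$$

The numerator does not involve $h_s$. By algebraic independence, two such numbers can be equal only if they are the same rational function of $h$. They then have the same pole in $h_s$. So the address determines $v_1$ and $v_2$. □

**Lemma 5.2.** *Let $S\subset\{1,\dots,r\}$ with $1\le|S|\le r/2$, and let $t\ge0$. If $g^0(\alpha)+t\mathbf 1_S\in B$, then $w_1,w_2<\delta$.*

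*Proof.* Call an index $k$ *plain* if its block contains neither $1$ nor $2$. All but at most two indices are plain, and $0<g^0_k\le h_3$ for these.

Write $g=g^0(\alpha)+t\mathbf 1_S$ in the form (5.1). If $\tau>0$, at least three tight indices are plain. Two of these are both in $S$ or both outside $S$, so $\tau<h_3$. In all cases, any two coordinates of $g$ differ by less than $Mh_3$.

At least three indices lie outside $S$, and one of them is plain. For that index $g_k\le h_3$. Hence all coordinates of $g$ are less than $(M+1)h_3$. This gives $w_sh_s<(M+1)h_3$ for $s=1,2$. □

**Theorem 5.3.** *There are a reading $y$ and a bounded continuous map $c:\mathbb R^6\to\mathbb R^V$ such that, for every splitting $\alpha$,*

$$\big(c(y(\alpha))\cdot\alpha^1,\ \dots,\ c(y(\alpha))\cdot\alpha^r\big)\notin B.$$

*Proof.* Take $y$ and $N$ from Lemmas 4.2 and 5.1. The space $Y$ is compact and semialgebraic, for instance through the embedding $\alpha\mapsto\sum_k\alpha^k(\alpha^k)^T$. Triangulate it compatibly with its cells, $U$ and $N$ [6, Section 9.2], and lift the triangulation to $X$. Write $\widetilde U$ and $\widetilde N$ for the preimages of $U$ and $N$ in $X$.

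Since $Z\subseteq N\subseteq U$, the map $g^0$ sends $X\setminus\widetilde N$ and $X\setminus\widetilde U$ into $Q$. Theorem 2.4 gives obstructions

$$o_N\in H^3_c(N;\Pi),\qquad o_U\in H^3_c(U;\Pi),$$

and the natural map between these groups sends $o_N$ to $o_U$.

We first show that $o_U=0$. Let $S$ be as in Lemma 5.2. On $X\setminus\widetilde U$, the homotopy $(1-t)g^0+t\mathbf 1_S$, $0\le t\le1$, stays in $Q$. It is equivariant for the stabilizer of $S$, and it ends at a constant map. By homotopy extension, the restriction of $g^0$ to $X\setminus\widetilde U$ has an extension $X\to Q$ that is equivariant for this stabilizer. Thus $\binom r{|S|}o_U=0$. By (2.1), $o_U=0$.

Next we show that $o_N=0$. For any open set $E\subseteq Y$, the exact sequences of the filtration by skeleta identify $H^3_c(E;\Pi)$ with the cokernel of

$$\bigoplus_{2\text{-cells }F}H^2_c(E\cap F;\Pi)\longrightarrow\bigoplus_{3\text{-cells }C}H^3_c(E\cap C;\Pi).$$

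This identification is natural for inclusions of open sets. The coefficients are constant on each cell, and the sets $U\cap F$ and $U\cap C$ are convex. By Lemma 4.2(b), the inclusion $N\subseteq U$ induces a surjection on the left-hand sum. By Lemma 4.2(c), it induces an isomorphism on the right-hand sum. It therefore induces an isomorphism of cokernels, and $o_N=0$.

So there is an equivariant map $g:X\to Q$ that equals $g^0$ outside $\widetilde N$. Put

$$\hat c(\alpha)=h+\sum_k\big(g_k(\alpha)-g^0_k(\alpha)\big)\frac{\alpha^k}{\|\alpha^k\|^2}.$$

This is a continuous function on $Y$. Since the blocks are disjoint, $\hat c(\alpha)\cdot\alpha^k=g_k(\alpha)$.

A fiber of $y$ that meets $N$ is a single point, and $\hat c=h$ on every other fiber. As $Y$ is compact, $\hat c=c\circ y$ for a continuous map $c$ on $y(Y)$. Extend $c$ to $\mathbb R^6$ by Tietze's theorem. □

**Theorem 5.4.** *There is an $r$-free triangular system of $9(r-1)+1$ maps in $\mathbb R^8$.*

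*Proof.* Take $\xi_1,\dots,\xi_6$ and $c$ from Theorem 5.3. For $v\in V$ define the bounded map

$$p_v(x)=\big(\xi_{1,v},\ \xi_{2,v}(x_1),\ \dots,\ \xi_{6,v}(x_1,\dots,x_5),\ c_v(x_1,\dots,x_6),\ 0\big).$$

Let $\mathcal D$ be the list consisting of $r-1$ copies of each of $e_1,\dots,e_6$, together with the vectors $e_8-me_7$ for $m=1,\dots,M$. Add the constant maps $Ld$, $d\in\mathcal D$, where $L>0$. The number of maps is

$$(r+3)+6(r-1)+(2r-5)=9(r-1)+1.$$

Suppose that this system fails to be $r$-free for a sequence $L\to\infty$. For each such $L$ there are a point $x$ and weight vectors $\omega^k$ with disjoint supports such that

$$x=\sum_{v\in V}\omega^k_vp_v(x)+\sum_{d\in\mathcal D}\beta^k_d\,d\qquad(k=1,\dots,r), \tag{5.2}$$

where $\beta^k_d=L\omega^k_d$. The functional $x_1+\dots+x_6+x_8$ equals $1$ on every $d$. Hence $\beta^k_d=O(1+\|x\|)$.

Suppose first that $\|x\|\to\infty$ along a subsequence. Divide (5.2) by $\|x\|$ and pass to a limit. We find a unit vector that lies in the cones spanned by $r$ disjoint sublists of $\mathcal D$. Its first six coordinates vanish, since for each $i\le6$ one sublist has no copy of $e_i$. So each of its $r$ representations uses some of the vectors $e_8-me_7$. These vectors are pairwise nonparallel, so at most one representation uses only one of them. This requires $M\ge2r-1$, which is false.

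Thus $x$ and $\beta$ remain bounded, and $\omega_d^k\to0$. Along a subsequence we obtain (5.2) with $(\omega^k_v)_{v\in V}$ replaced by a splitting $\alpha$, and with disjointly supported $\beta^k\ge0$.

For $i\le6$, equation (5.2) gives $x_i\ge\xi_i(x_1,\dots,x_{i-1})\cdot\alpha^k$. Equality holds for any $k$ that uses no copy of $e_i$. Hence $(x_1,\dots,x_6)=y(\alpha)$.

Put $g_k=c(y(\alpha))\cdot\alpha^k$, and write $\beta^k_m$ for the coefficient of $e_8-me_7$. The last two coordinates of (5.2) say that

$$x_8=\sum_m\beta^k_m,\qquad g_k=x_7+\sum_mm\,\beta^k_m.$$

If $x_8=0$, then $g$ is constant and lies in $B$. If $x_8>0$, then $g=x_7\mathbf 1+x_8u$, where the $u_k$ are weighted averages over disjoint nonempty subsets of $\{1,\dots,M\}$. At least $2r-M=5$ of these subsets are singletons, so again $g\in B$. Both cases contradict Theorem 5.3. □

The next lemma adapts the constructions of [12] and [5] to triangular systems.

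**Lemma 5.5.** *Suppose that there is an $r$-free triangular system of $q$ maps in $\mathbb R^n$. Then there is one of $q+r-1$ maps in $\mathbb R^{n+1}$. For each $m\ge1$ there is also one of $mq$ maps in $\mathbb R^{m(n+1)-1}$.*

*Proof.* For the first claim, give the old maps the last component $0$, and add $r-1$ copies of the constant map $e_{n+1}$. One of any $r$ disjoint supports contains none of the new maps. So at a common solution $x_{n+1}=0$, and no support contains a new map. This contradicts $r$-freeness of the old system.

For the second claim, use coordinates $(t_1,\dots,t_{m-1},z^1,\dots,z^m)$ with $z^i\in\mathbb R^n$, and put $t_m=1-\sum_{i<m}t_i$. Make $m$ copies of each $p_j$. The $i$th copy has the first $m-1$ components of $e_i\in\mathbb R^m$. It has the value $p_j\big(z^i/\max\{t_i,1/m\}\big)$ in the position of $z^i$, and zeros elsewhere.

At a solution of (3.2), $t_i$ is the total weight of the $i$th copies. Some $t_i$ is at least $1/m$. A common solution for $r$ disjoint supports would therefore give the common solution $z^i/t_i$ for the original system. □

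We can now prove the **main theorem**.

**Theorem 5.6.** *Suppose that $r$ is not a prime power and $n\ge8$. There is a system of*

$$q=(r-1)(n+1)+\Big\lfloor\frac{n+1}9\Big\rfloor$$

*diagonal LMIs in $n$ variables that satisfies Assumption 1 and has no $r$-fold center. Each constraint alone has a bounded feasible region, and every weighted analytic center of every subsystem lies in $\mathcal R$.*

*Proof.* Apply the second part of Lemma 5.5 to Theorem 5.4 with $m=\lfloor(n+1)/9\rfloor$. Then apply the first part $n+1-9m$ times. This gives an $r$-free triangular system of $q$ maps in $\mathbb R^n$. Apply Theorem 3.1 with $\varepsilon$ so small that the map $\omega\mapsto\operatorname{argmin}\phi_\omega$ is also $r$-free. □

**Corollary 5.7.** *Let $n\ge8$ and $r\ge2$. Every system of $(r-1)(n+1)+1$ LMIs in $n$ variables satisfying Assumption 1 has an $r$-fold center if and only if $r$ is a prime power.*

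*Proof.* Use Corollary 2.3 and Theorem 5.6. In the latter system, deleting constraints does not change the minimizers of the remaining subsystems. □

**Remark 5.8.** In these systems every $\phi^{(j)}$ has a positive definite Hessian. By the implicit function theorem, $x_{ac}$ extends to a real analytic map on the closed simplex $\overline\Delta$. The fiber over $x$ is the convex polytope $\{\omega\in\overline\Delta:\sum_j\omega_j\mathbf F^{(j)}(x)=0\}$. This map is $r$-free, so it is a counterexample to the topological Tverberg conjecture. By Lemma 2.1, no $r$ disjoint sets of constraints share a repelling limit.

## 6. NEARLY ROUND ELLIPSOIDS

The matrices in Theorem 5.6 may be very large. At the cost of more variables, we can instead stay arbitrarily close to Example 3.1.

**Theorem 6.1.** *Suppose that $r$ is not a prime power. There is an $n$, depending only on $r$, with the following property. For every $\varepsilon>0$ there are $(r-1)(n+1)+1$ constraints (3.1) in $\mathbb R^n$, with $\|H_j-I\|<\varepsilon$ and $\|a_j\|<\varepsilon$, that satisfy Assumption 1 and have no $r$-fold center.*

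*Proof.* Start with the system of Theorem 5.4. Approximate its components on $\Omega$, within $\eta$, by polynomials in the same variables. The solutions of (3.2) stay in $\Omega$, as one sees coordinate by coordinate. By (3.3), the new system is $r$-free for small $\eta$. So we may assume that the $p_{ji}$ are polynomials of degree at most some $d\ge1$.

We next make the system affine. Give $x_i$ the weighted degree $(d+1)^i$, so that $p_{ji}$ has smaller weighted degree than $x_i$. List the nonconstant monomials $\mathfrak m$ of weighted degree at most $(d+1)^8$ in nondecreasing order of degree. Let $n$ be their number, and introduce a coordinate $z_{\mathfrak m}$ for each.

For each $\mathfrak m$ choose a variable $x_i$ that divides it. The polynomial $p_{ji}\cdot\mathfrak m/x_i$ is a constant plus a linear combination of earlier monomials. Replace these monomials by their coordinates, and call the result $P_{j\mathfrak m}(z)$. This defines affine maps $P_j$. For each $\mathfrak m$ that is not a variable, add $r-1$ copies of the map $P_1+e_{\mathfrak m}$. We obtain an affine triangular system of $(r-1)(n+1)+1$ maps in $\mathbb R^n$.

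This system is $r$-free. Suppose that $z$ is a common solution for $\omega^1,\dots,\omega^r$ with disjoint supports, and put $x_i=z_{x_i}$. Let $\bar\omega^k$ be obtained from $\omega^k$ by moving the weight of all added maps to index $1$. We show by induction that $z_{\mathfrak m}=\mathfrak m(x)$. Given this for earlier monomials, equation (3.2) reads

$$z_{\mathfrak m}=\Big(\sum_j\bar\omega^k_jp_{ji}(x)\Big)(\mathfrak m/x_i)(x)+\gamma^k_{\mathfrak m},$$

where $\gamma^k_{\mathfrak m}$ is the weight of the maps added for $\mathfrak m$. For $\mathfrak m=x_i$, it says that the sum in parentheses equals $x_i$. For any other $\mathfrak m$, it therefore says that $z_{\mathfrak m}=\mathfrak m(x)+\gamma^k_{\mathfrak m}$. Some $\gamma^k_{\mathfrak m}$ is zero, so all of them are, and the induction continues. Thus no added map is used, and $x$ is a common solution for the original system. This is a contradiction.

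Write the affine maps as $b_j+L_jz$, with $L_j$ strictly lower triangular. For small $t>0$ put

$$D=\operatorname{diag}(t,t^2,\dots,t^n),\qquad E_j=DL_jD^{-1},\qquad H_j=I-E_j-E_j^T,\qquad a_j=H_j^{-1}Db_j.$$

Then $E_j=O(t)$, so $H_j\to I$ and $a_j\to0$ as $t\to0$. The force of the $j$th ellipsoid is a positive multiple of $Db_j-H_jx$. Let a subscript $\omega$ denote the average with weights $\omega$. Every weighted analytic center of the subsystem $J$ then has the form

$$x(\omega)=H_\omega^{-1}Db_\omega,\qquad\operatorname{supp}\omega=J.$$

These points are $O(t)$, so they lie in $\mathcal R$. By strict convexity, every point of $\mathcal W_J$ is of this form. Finally,

$$D^{-1}x(\omega)=\big(I-L_\omega-D^{-2}L_\omega^TD^2\big)^{-1}b_\omega,\qquad D^{-2}L_\omega^TD^2=O(t^2).$$

So $D^{-1}x(\omega)$ converges uniformly to the $r$-free map $(I-L_\omega)^{-1}b_\omega$. For small $t$ there is no $r$-fold center. □

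## 7. CONCLUSION

We asked how many LMIs force $r$ disjoint subsystems to share a weighted analytic center. In eight or more variables, the number given by Tverberg's theorem is correct exactly when $r$ is a prime power. For any other $r$, let $r'$ be the next prime power. By Theorem 5.6 and Corollary 2.3, the least number of constraints that always suffices lies between

$$(r-1)(n+1)+\Big\lfloor\frac{n+1}{9}\Big\rfloor+1\qquad\text{and}\qquad(r'-1)(n+1)+1.$$

We have not determined its exact value.

Our construction uses two coordinates for the address, four to identify the splitting, and two for the final test. We do not know whether eight can be lowered. We also do not know whether the ellipsoids of Theorem 6.1 can be found in a dimension independent of $r$.
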